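# On the Exact Minimax Risk of Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $m\times p$ dictionary from $N$ noisy linear combinations of its columns. Jung, Eldar and Görtz bounded the minimax mean squared error (MSE) from below in terms of the covariance of the coefficients. We show that the covariance can be replaced by the part of the coefficient energy that is recoverable in noise, and also by a measure of non-Gaussianity. Both bounds hold near every dictionary and for every coefficient distribution with finite covariance. For $s$-sparse Gaussian coefficients whose variance is $\rho$ times the noise variance, we improve the known low-SNR bound by a factor of order $p/\rho^2$ and find a phase transition at $\rho=1$. Near incoherent, possibly overcomplete dictionaries, an explicit scheme attains our bound up to an absolute constant whenever the SNR is at most one. For fixed $\rho\ge1$ we determine the asymptotic minimax risk exactly. It equals an explicit constant times $p(m-1)(p/s)^{1+1/\rho}/(N\sqrt{\log(p/s)})$ when $\rho>1$.

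## I. Introduction

Large collections of signals often become manageable once each signal is written as a combination of a few atoms. When the atoms must be inferred from the signals themselves, the task is called *dictionary learning* (DL). In the standard model one observes $N$ independent copies of

$$y=Dx+n,\tag{1}$$

where $D\in\mathbb R^{m\times p}$ is the unknown dictionary, $x$ is a random coefficient vector, and $n$ is white Gaussian noise. We ask how accurately any scheme can estimate $D$.

*a) Prior Art:* Jung, Eldar and Görtz [1] derived minimax lower bounds from Fano's inequality, giving the estimator either the coefficients or their supports as side information. Shakeri, Bajwa and Sarwate [2] extended this approach to Kronecker-structured dictionaries. For unstructured dictionaries, the bounds of [1] are the best we know with explicit dependence on dimensions, sparsity and signal-to-noise ratio (SNR). Guarantees for particular schemes appear in [3]–[5].

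Other work treats different limits. Peng [6] finds the rates for nearly coincident atoms when $m$ and $p$ are fixed. Auddy and Yuan [7] study square, noiseless independent component analysis (ICA). In a fixed latent-variable model, the power of the SNR as it tends to zero is governed by the first informative moment [8]–[10]. This principle suggests the fourth power of $\rho$ found below, but does not give the dependence on $m$, $p$ and $s$.

*b) Contribution:* The side information used in [1] tells the estimator which samples contain a given atom. When the coefficients are weak, this removes most of the difficulty. We keep one coefficient hidden and obtain the following results.

- Theorem III.1 strengthens the main theorem of [1] under the same hypotheses. The gain can be polynomial in $p$, and the leading constant is optimal.
- Theorem III.2 bounds the risk by the non-Gaussianity of the coefficients.
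- Theorem III.3 covers sparse Gaussian coefficients at every SNR, with no restricted isometry property (RIP).
- Theorem III.4 and Corollary III.5 give a matching upper bound and the exact asymptotic risk.

Several ideas are borrowed. Side information was used for DL in [1]. The role of the source Fisher information is classical in ICA [11]. Our scheme combines a thresholded average, as in [1], [4], [5], with the removal of a linear term, as in FastICA [12]. The variance ratio $1+\rho=2$ is also critical in sparse mixture detection [13].

Section II states the problem and the tools, Section III the results, and Section IV the proofs. Scalar estimates are collected in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^2}$ for the root mean square of a random variable. The vector $x_{-j}$ is $x$ without its $j$th entry. The scalar $Z$ and the vectors $z,z'$ are standard Gaussian and independent of $x$, and $\phi$ is the density of $z\in\mathbb R^m$. We put $\varsigma(t)=1/(1+e^{-t})$. The letters $c,C$ denote positive absolute constants that may change from line to line.

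## II. Problem Formulation

### A. Basic Setup

Let $p\ge m\ge2$. The vector $x$ has a known distribution with mean zero and covariance $\Sigma_x$, and $n\sim\mathcal N(0,\sigma^2I)$ is independent of $x$. Dividing (1) by $\sigma$, we take $\sigma=1$ throughout.

Let $\mathcal D$ be the set of $m\times p$ matrices with unit-norm columns. As in [1], the true dictionary belongs to

$$\mathcal X=\{D\in\mathcal D:\|D-D_0\|_F<r\},$$

where $D_0=(u_1,\dots,u_p)\in\mathcal D$ and $0<r\le2\sqrt p$ are known.

Put $P_j=I-u_ju_j^T$. If $W$ has columns $w_j\perp u_j$ with $\|w_j\|\le1$, let $D(W)\in\mathcal D$ have columns

$$d_j=\sqrt{1-\|w_j\|^2}\,u_j+w_j.\tag{2}$$

Then $P_jd_j=w_j$ and $\|d_j-u_j\|^2\le2\|w_j\|^2$. For $\|w_j\|<1$, the differential of $w_j\mapsto d_j$ takes values in $d_j^\perp$ and has norm $(1-\|w_j\|^2)^{-1/2}$.

### B. The minimax risk

The quantity of interest is

$$\varepsilon^*=\inf_{\widehat D}\sup_{D\in\mathcal X}\mathrm E\|\widehat D(y_1,\dots,y_N)-D\|_F^2.$$

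The main theorem of [1] states that, if $p(m-1)\ge50$,

$$\varepsilon^*\ge\frac1{320}\min\Big\{r^2,\ \frac{p(m-1)/10-1}{N\|\Sigma_x\|}\Big\}.\tag{3}$$

### C. Tools for lower bounds on the minimax risk

We use the Fano and Pinsker inequalities [18], the Borsuk–Ulam theorem, the Gaussian Poincaré inequality, and three further results.

**Van Trees' inequality** [14]. Let positive densities depend continuously differentiably on a real parameter $\vartheta$, with centered score and Fisher information $I(\vartheta)$. Let the prior have a $C^1$ density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Then every estimator has Bayes MSE at least $1/(\mathrm E I(\vartheta)+I_0)$.

**Gromov's waist inequality** [15], [16, Thm. 1.1]. Every continuous map $\mathbb R^n\to\mathbb R^k$, $1\le k\le n$, has a fiber with the following property. For all $t>0$, a standard Gaussian vector lies within distance $t$ of the fiber with probability at least $\mathrm P(\chi_k^2\le t^2)$.

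**The continuity equation** [17, Thm. 8.3.1]. Let $(y_t)_{t\in[0,1]}$ be an $L^2$-continuous family of random vectors. Suppose that a Borel field $\mathbf v_t$ satisfies $\frac d{dt}\mathrm E\varphi(y_t)=\mathrm E[\nabla\varphi(y_t)^T\mathbf v_t(y_t)]$ for all $\varphi\in C_c^\infty$. Then the quadratic Wasserstein distance between the laws of $y_0$ and $y_1$ is at most $\int_0^1\|\mathbf v_t(y_t)\|_{L^2}\,dt$.

## III. Lower Bounds on the Minimax Risk for DL

### A. General Coefficients

Define the *recoverable energy* of the $j$th coefficient by

$$q_j=\big\|\mathrm E[x_j\mid x_j+Z,\ x_{-j}]\big\|_{L^2}^2.$$

This is the variance of $x_j$ minus a minimum MSE, so $q_j\le\|\Sigma_x\|$. For $k\ge0$ put

$$\Psi(k)=\Big(\sqrt{\frac{Nk}{p(m-1)}}+\frac{2\pi}r\Big)^{-2}.$$

**Theorem III.1.** *For every coefficient distribution with finite covariance, and all $D_0$, $r$ and $N$,*

$$\varepsilon^*\ge\frac1p\sum_{j=1}^p\Psi(q_j).\tag{4}$$

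Since $(3200^{-1/2}+2\pi\,320^{-1/2})^{-2}>7$, the bound (4) is always at least seven times (3). The main gain is that $q_j$ can be as small as the square of the variance, as we will see below.

The second bound reflects the fact that second moments cannot identify a dictionary. With $\tau=1/\sqrt2$, put

$$\omega_j=\min_{v\ge0}\big\|\mathrm E[x_j-vZ/\tau\mid x_j+\tau Z,\ x_{-j}]\big\|_{L^2}^2,\qquad \bar\omega=\frac1p\sum_j\omega_j.$$

**Theorem III.2.** *If $m\ge3$, then under the same assumptions*

$$\varepsilon^*\ge c\min\Big\{r^2,\ \frac{pm}{N\bar\omega}\Big\}.$$

Taking $v=0$ gives $\bar\omega\le\|\Sigma_x\|$. For independent coefficients, taking $v=\mathrm Ex_j^2$ gives $\omega_j\le(1+2v)^2(\mathrm{lmmse}-\mathrm{mmse})$. Here lmmse and mmse are the errors of the best linear and the best unrestricted estimator of $x_j$ from $x_j+\tau Z$. The gap vanishes for Gaussian coefficients, in which case $\varepsilon^*\ge cr^2$ for every $N$.

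### B. Sparse Coefficients

Let $1\le s<p$, $\theta=s/p$ and $\Lambda=\log(1/\theta)$. We consider two models for the support $S$ of $x$.

- **(Unif)** $S$ is uniform among the sets of size $s$. This is the model of [1].
- **(Bern)** Each index belongs to $S$ independently with probability $\theta$.

In both, the nonzero entries are i.i.d. $\mathcal N(0,\rho)$. Thus $\Sigma_x=\theta\rho I$ and $\mathrm{SNR}=\mathrm E\|Dx\|^2/\mathrm E\|n\|^2=s\rho/m$. Define

$$q=\big\|\mathrm E[x_1\mid x_1+Z]\big\|_{L^2}^2,\qquad \kappa=\frac\rho{1+\rho},\qquad J=\kappa^2q.$$

**Theorem III.3.** *Let $m\ge3$. In both models, for all $D_0,r,N,s$ and $\rho>0$, we have $\varepsilon^*\ge\Psi(\sqrt e\,q)$ and*

$$\varepsilon^*\ge c\min\Big\{r^2,\ \frac{pm}{NJ}\Big\}.\tag{5}$$

Lemma A.1 gives the order of $J$ as $\theta\to0$.

| Coefficient variance | Order of $J$ |
|---|---|
| $\rho\le\rho_0$, with $\rho_0<1$ fixed | $\theta^2\rho^4$ |
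| $\rho=1$ | $\theta^2\Lambda^{3/2}$ |
| $\rho>1$ fixed | $\theta^{1+1/\rho}\Lambda^{1/2}$ |
| $\rho\gtrsim\Lambda$ | $\theta\rho$ |

The bound (3) has $\theta\rho$ in place of $J$, and $J=o(\theta\rho)$ whenever $\rho=o(\Lambda)$. For small $\rho$, and under the RIP, [1, Thm. III.3] gives the order $\min\{r^2/s,\ p^2m/(Ns^2\rho^2)\}$. In that regime (5) gives

$$\varepsilon^*\ge c\min\Big\{r^2,\ \frac{p^3m}{Ns^2\rho^4}\Big\}.$$

### C. A converse

Assume $\theta\le1/3$. Let $L=\|D_0\|$, $\mu=\max_{j\ne k}|u_j^Tu_k|$ and

$$\Gamma=\Lambda^2L^2(\mu+r+\theta L^2).$$

**Theorem III.4.** *There is an absolute constant $c_0>0$ such that, in both models, if $\Gamma\le c_0$ then Algorithm 1 satisfies*

$$\sup_{D\in\mathcal X}\mathrm E\|\widehat D-D\|_F^2\le C(1+\mathrm{SNR})\frac{pm}{NJ}$$

*for all $N$ and $\rho$. If also $m\ge3$ and $\mathrm{SNR}\le1$, then $\varepsilon^*$ is within absolute constant factors of $\min\{r^2,pm/(NJ)\}$.*

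For a typical random dictionary, $L^2\lesssim p/m$ and $\mu\lesssim\sqrt{\log p/m}$. The hypothesis then allows $p$ up to $m^{3/2}$, $s$ up to $m^2/p$ and $r$ up to $m/p$, apart from logarithmic factors. If $p/m$ is bounded, it allows $s$ proportional to $m$.

To define the scheme, let $\bar\rho=\min\{\rho,\Lambda\}$, $\bar\ell=\log\big((1-\theta)\sqrt{1+\bar\rho}/\theta\big)$, and

$$\psi(u)=\varsigma\Big(\frac{\bar\rho u^2}{2(1+\rho)}-\bar\ell\Big),\qquad g(u)=u\big(\psi(u)-\mathrm E[Z^2\psi(Z)]\big),\qquad \alpha=\mathrm E[x_1g(x_1+Z)].$$

For $\rho\le\Lambda$, $\psi(u)$ is the posterior probability that $x_1\ne0$ given $x_1+Z=u$. Let $\Pi$ be the metric projection onto $\mathcal W=\{W:w_j\perp u_j,\ \|W\|_F\le r\}$.

**Algorithm 1.** *Input:* $y_1,\dots,y_N$.

1. Form the matrix $\widehat\Phi$ whose $j$th column is $N^{-1}\sum_i g(u_j^Ty_i)P_jy_i$.
2. Let $\Phi(W)$ be the expectation of $\widehat\Phi$ under the dictionary $D(W)$. Starting from $W=0$, iterate $W\leftarrow\Pi\big(W+(\widehat\Phi-\Phi(W))/\alpha\big)$, and call the limit $\widehat W$.
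3. Output $\widehat D=D(\widehat W)$.

**Corollary III.5.** *Fix $\rho\ge1$. In either model, along any sequence of problems with $\theta\le1/3$, $\Gamma\to0$ and $Nqr^2/(pm)\to\infty$,*

$$\varepsilon^*=(1+o(1))\,\frac{p(m-1)}{Nq},$$

*and Algorithm 1 attains this risk. Moreover,*

$$q\sim\begin{cases}\dfrac{\sqrt2}{3\sqrt\pi}\,\theta^2\Lambda^{3/2},&\rho=1,\\[3mm] \dfrac{2\sqrt{\pi\rho}}{(1+\rho)^{1+1/(2\rho)}\sin(\pi/\rho)}\,\theta^{1+1/\rho}\Lambda^{1/2},&\rho>1.\end{cases}\tag{6}$$

Under (Bern) we have $q_j=q$. Hence the right side of (4) cannot be multiplied by any constant larger than one.

## IV. Proof of the Main Results

Lemmas IV.1 and IV.2 control the Fisher information of one column. Lemmas IV.3–IV.6 apply Fano's method to dictionaries with equal second moments. Lemmas IV.7 and IV.8 analyze Algorithm 1. The theorems are then assembled from these parts.

### A. The information about one column

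Let $f_D(y)=\mathrm E\phi(y-Dx)$. This density is positive, and it is $C^1$ in $D$ because $\mathrm E\|x\|<\infty$. Its score in $d_j$ is $\mathrm E[x_jn\mid y]$, which is centered. Put

$$\mathcal I_j(D)=\mathrm E\big\|(I-d_jd_j^T)\nabla_{d_j}\log f_D(y)\big\|^2.$$

By Jensen's inequality, this quantity can only increase if side information about $x$ is revealed.

**Lemma IV.1.** *If $\mathcal I_j(D)\le(m-1)k_j$ for all $j$ and all $D\in\mathcal X$, then $\varepsilon^*\ge p^{-1}\sum_j\Psi(k_j)$.*

*Proof.* By continuity we may assume $k_j>0$. Set

$$a_j=\sqrt{\frac{Nk_j}{m-1}},\qquad b=\frac{2\pi\sqrt p}r\ge\pi,\qquad \delta_j^2=\frac{\pi^2}{b(a_j+b)}.$$

Then $\delta_j^2<r^2/(4p)$ and $1-\delta_j^2\ge a_j/(a_j+b)$.

Fix an orthonormal basis of each $u_j^\perp$. Draw all coordinates of $W$ independently, those of $w_j$ from the density $h_j^{-1}\cos^2(\pi t/(2h_j))$ on $[-h_j,h_j]$, where $h_j^2=\delta_j^2/(m-1)$. This density has Fisher information $\pi^2/h_j^2$. Since $\|w_j\|\le\delta_j$, we have $D(W)\in\mathcal X$.

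By (2), the Fisher informations of the $m-1$ coordinates of $w_j$ sum to at most $N(m-1)k_j/(1-\delta_j^2)$. Apply van Trees' inequality to each coordinate, conditionally on all the others. Convexity of $t\mapsto1/t$ then gives

$$\mathrm E\|\widehat d_j-d_j\|^2\ge\mathrm E\|P_j\widehat d_j-w_j\|^2\ge\Big(\frac{a_j^2}{1-\delta_j^2}+\frac{\pi^2}{\delta_j^2}\Big)^{-1}\ge(a_j+b)^{-2}=\frac{\Psi(k_j)}p.$$

Summing over $j$ proves the claim. ∎

Under (Unif), $x_{-j}$ reveals whether $j\in S$, so we need weaker side information. Fix $j$. Let $i^*=j$ if $j\in S$, and otherwise draw $i^*$ uniformly from $S$. Reveal the set $\mathcal R=S\setminus\{i^*\}$ and the entries $x_{\mathcal R}$. Given $\mathcal R$, the value $i^*=j$ has relative weight $1$, and each of the $p-s$ other possible values has relative weight $1/s$. Therefore

$$\mathrm P(i^*=j\mid\mathcal R)=\theta,\qquad \mathrm P(i^*=k\mid\mathcal R)=1/p\quad(k\notin\mathcal R\cup\{j\}).\tag{7}$$

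Let $\lambda(u)=(1+\rho)^{-1/2}e^{\kappa u^2/2}$ be the likelihood ratio of $\mathcal N(0,1+\rho)$ to $\mathcal N(0,1)$. Let $T$ have density $f_T(t)=2\sqrt{t/\pi}\,e^{-t}$ on $(0,\infty)$, so that $\mathrm E[Z^2F(Z^2/2)]=\mathrm EF(T)$. The posterior mean of $x_1$ given $x_1+Z$ is $\theta\lambda'/(\theta\lambda+1-\theta)$. Using $\lambda'=\kappa u\lambda$ and changing measure, we get

$$q=\mathrm E\frac{\theta^2\lambda'(Z)^2}{\theta\lambda(Z)+1-\theta}=\theta\rho\kappa\,\mathrm E\varsigma(\rho T-\ell),\qquad \ell=\log\frac{(1-\theta)\sqrt{1+\rho}}\theta.\tag{8}$$

**Lemma IV.2.** *Under (Unif), $\mathcal I_j(D)\le\sqrt e\,(m-1)q$ for all $D\in\mathcal D$. If $\rho$ is fixed, $\theta\le1/3$ and $\Gamma\to0$, then $\sqrt e$ may be replaced by $1+o(1)$, uniformly in $j$ and $D\in\mathcal X$.*

*Proof.* By (7), the conditional density of $y-D_{\mathcal R}x_{\mathcal R}$ at a point $z$ is

$$\phi(z)\big[\theta\lambda(d_j^Tz)+(1-\theta)\bar\lambda(z)\big],\qquad \bar\lambda(z)=\frac1{p-s}\sum_{k\notin\mathcal R\cup\{j\}}\lambda(d_k^Tz).$$

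Neither the subtracted term nor $\bar\lambda$ involves $d_j$. With $z^\perp=(I-d_jd_j^T)z$, it follows that

$$\mathcal I_j(D)\le\mathrm E\frac{\theta^2\lambda'(d_j^Tz)^2\|z^\perp\|^2}{\theta\lambda(d_j^Tz)+(1-\theta)\bar\lambda(z)}.\tag{9}$$

We have $\bar\lambda\ge\lambda(0)\ge e^{-\rho/2}$. The calculation in (8) then bounds (9) by $(m-1)\theta\rho\kappa\,\mathrm E\varsigma(\rho(T+\tfrac12)-\ell)$. Since $f_T(t-\tfrac12)\le\sqrt e\,f_T(t)$, the first claim follows.

For the second claim, use $\max\{1,1/\bar\lambda\}\le1+e^{\rho/2}(1-\bar\lambda)_+$ and $\mathrm E\|z^\perp\|^4\le3(m-1)^2$. By Cauchy–Schwarz, it suffices to show that $\mathrm E[(1-\bar\lambda)_+^2\mid\mathcal R,d_j^Tz]\to0$ uniformly.

Replace $\lambda$ in $\bar\lambda$ by the Lipschitz function $\lambda_*=\min\{\lambda,K'\}$, with $K'$ fixed. This decreases $\bar\lambda$. Given $d_j^Tz$, each $d_k^Tz$ is Gaussian with variance at least $1-(\mu+2r)^2\to1$. Since $\lambda_*$ is even and nondecreasing on $[0,\infty)$, the truncated average has conditional mean at least $\mathrm E\lambda_*(Z)-o(1)$. By the Poincaré inequality, its conditional variance is at most

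$$\mathrm{Lip}(\lambda_*)^2\,\frac{\|D\|^2}{p-s}=O(\theta L^2)\to0.$$

Finally, $\mathrm E\lambda_*(Z)\to1$ as $K'\to\infty$. ∎

*Remark.* The derivation of (9) also applies to amplitudes $\pm\sqrt\rho$, with $\lambda(u)=e^{-\rho/2}\cosh(\sqrt\rho\,u)$. It gives $\mathcal I_j\le(m-1)\theta^2e^{\rho/2}\rho\sinh\rho$. For $s=1$, $m=p$ and fixed $\rho$, Lemma IV.1 then shows that $\liminf_N N\varepsilon^*$ is at least of order $p^4$. So the upper bound of order $p^3/N$ in Theorem III.4 of the arXiv version of [1] cannot hold as stated. Its proof needs all $pN$ noise entries to be small, and the union bound for this event places the factor $pN$ in the exponent. We do not use that result.

### B. Dictionaries with equal second moments

Fix weights $v_j\ge0$ and let $V=\mathrm{diag}(v_1,\dots,v_p)$.

**Lemma IV.3.** *Let $m\ge3$, $0<\delta\le1$, and let $\mathcal B$ be a set of column indices with $m\le|\mathcal B|<2m$. There is a finite family of blocks $D_{\mathcal B}=(d_j)_{j\in\mathcal B}$ of the form (2), with $\|w_j\|\le\delta$, on which $\sum_{j\in\mathcal B}v_jd_jd_j^T$ is constant. Distinct members satisfy*

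$$\|D_{\mathcal B}-D'_{\mathcal B}\|\le2\delta,\qquad \|D_{\mathcal B}-D'_{\mathcal B}\|_F\ge c\delta\sqrt m.$$

*The family has two members if $m<40$, and at least $e^{m^2/400}$ members otherwise.*

*Proof.* The blocks $W$ with $w_j\perp u_j$ form a Euclidean space $\mathcal T$ of dimension $n_0=|\mathcal B|(m-1)$. The symmetric matrix $\Sigma(W)=\sum_{j\in\mathcal B}v_jd_jd_j^T$ has fixed trace. It therefore lies in an affine space of dimension $k_0=m(m+1)/2-1\le n_0-1$. Note that if $W$ and $W'$ have the same column norms, then $D_{\mathcal B}-D'_{\mathcal B}=W-W'$.

If $m<40$, the Borsuk–Ulam theorem gives $W$ with $\|W\|_F=\delta$ and $\Sigma(W)=\Sigma(-W)$. This pair suffices.

Let $m\ge40$, so that $k=k_0+|\mathcal B|\le0.6n_0$ and $n_0\ge1560$. Let $\Xi$ be standard Gaussian in $\mathcal T$. It is a conditional expectation of an i.i.d. Gaussian matrix, so $\mathrm E\|\Xi\|\le\sqrt m+\sqrt{2m}$. Hence $\Xi$ lies in the convex set

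$$\mathcal K=\{W\in\mathcal T:\|W\|\le10\sqrt m\}$$

with probability at least $3/4$. Let $\Pi_{\mathcal K}$ be the metric projection onto $\mathcal K$, and put $h=\delta/(10\sqrt m)$.

Apply the waist inequality to the map $\mathcal T\to\mathbb R^k$ that records $\Sigma(h\Pi_{\mathcal K}W)$ and the column norms of $\Pi_{\mathcal K}W$. Call the resulting fiber $\mathcal F$. Chebyshev's inequality gives $\mathrm P(\chi_k^2\le0.64n_0)\ge1-750/n_0\ge1/2$. The map $\Pi_{\mathcal K}$ is 1-Lipschitz and fixes $\mathcal K$. Thus $\Xi$ is within $0.8\sqrt{n_0}$ of $\Pi_{\mathcal K}\mathcal F$ with probability at least $1/4$.

Take a maximal $0.1\sqrt{n_0}$-separated subset of $\Pi_{\mathcal K}\mathcal F$. The balls of radius $0.9\sqrt{n_0}$ about its points cover Gaussian measure at least $1/4$. Each ball has measure at most that of the centered one, which is

$$\mathrm P(\chi_{n_0}^2\le0.81n_0)\le(0.81e^{0.19})^{n_0/2}\le e^{-n_0/100}.$$

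So the subset has at least $e^{n_0/100}/4\ge e^{m^2/400}$ points. Multiplying them by $h$ gives the family. ∎

For $D,D'\in\mathcal D$ and $t\in[0,1]$, put $H=D'-D$ and $D_t=D+tH$. The columns $d_{t,j}$ of $D_t$ have norm at most one. With $z$ and $z'$ independent, define

$$y_t=D_tx+\sqrt{t(1-t)}\,HV^{1/2}z'+\tau z,\qquad \Omega_j=\sup_{D,D',t}\big\|\mathrm E[x_j-v_jd_{t,j}^Tz/\tau\mid y_t]\big\|_{L^2}^2.$$

**Lemma IV.4.** *If $D,D'$ differ only in the columns $\mathcal B$ and $DVD^T=D'VD'^T$, then*

$$\mathrm{KL}(f_D\,\|\,f_{D'})\le\|H\|^2\sum_{j\in\mathcal B}\Omega_j.$$

*Proof.* The hypothesis gives $HVD_t^T+D_tVH^T=(2t-1)HVH^T$. Gaussian integration by parts, first in $z'$ and then in $z$, yields

$$\begin{aligned}\frac d{dt}\mathrm E\varphi(y_t)&=\mathrm E[\nabla\varphi^THx]+\frac{1-2t}2\,\mathrm E\langle HVH^T,\nabla^2\varphi\rangle\\&=\mathrm E\big[\nabla\varphi^TH(x-VD_t^Tz/\tau)\big].\end{aligned}$$

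Thus $H\,\mathrm E[x-VD_t^Tz/\tau\mid y_t]$ is a velocity field. The laws of $y_0$ and $y_1$ therefore have a coupling with mean squared distance at most $\|H\|^2\sum_{j\in\mathcal B}\Omega_j$.

Adding independent $\mathcal N(0,I/2)$ noise turns these laws into $f_D$ and $f_{D'}$. The claim follows from joint convexity of the divergence and $\mathrm{KL}(\mathcal N(a,I/2)\,\|\,\mathcal N(a',I/2))=\|a-a'\|^2$. ∎

**Lemma IV.5.** *If $m\ge3$ and $\bar\Omega=p^{-1}\sum_j\Omega_j$, then $\varepsilon^*\ge c\min\{r^2,pm/(N\bar\Omega)\}$.*

*Proof.* Partition the columns into $\lfloor p/m\rfloor\ge p/(2m)$ blocks with sizes in $[m,2m)$. At least half of the blocks satisfy $\sum_{j\in\mathcal B}\Omega_j\le4m\bar\Omega$. Call these blocks good. Put

$$\delta^2=\min\Big\{\frac{r^2}{4p},\ \frac{c_1m}{N\bar\Omega}\Big\}$$

with a small absolute constant $c_1$. Draw the blocks independently and uniformly from the families of Lemma IV.3. The resulting dictionary lies in $\mathcal X$, since $\|D-D_0\|_F^2\le2p\delta^2<r^2$.

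Fix a good block and condition on all the others. By Lemma IV.4, the divergence between the $N$-sample laws of any two candidates is at most $16N\delta^2m\bar\Omega\le16c_1m^2$. Every test therefore has average error probability at least $1/4$, by Fano's inequality if $m\ge40$ and by Pinsker's inequality otherwise.

Apply this to the test that selects the candidate nearest to $\widehat D_{\mathcal B}$. The Bayes MSE of the block is then at least $c\delta^2m$. Summing over the good blocks gives $\varepsilon^*\ge cp\delta^2$. ∎

**Lemma IV.6.** *(a) If $v_j$ attains the minimum defining $\omega_j$, then $\Omega_j\le\omega_j$.*

*(b) In both sparse models, if $\rho\le1/16$ and $v_j=\theta\rho$, then $\Omega_j\le C\theta^2\rho^4$.*

*Proof.* Write $d=d_{t,j}$.

(a) Realize $z$ as $dZ+z''$, where $z''\sim\mathcal N(0,I-dd^T)$ is independent of $Z$. Then $\mathrm E[Z\mid x,z,z']=d^Tz$, so we may replace $d^Tz$ by $Z$ in the definition of $\Omega_j$. Now $y_t$ is a function of $(x_j+\tau Z,\ x_{-j},\ z',\ z'')$, and $(z',z'')$ is independent of $(x,Z)$. Jensen's inequality gives the claim.

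(b) Condition additionally on $z'$, and on $(\mathcal R,x_{\mathcal R})$ under (Unif) or $x_{-j}$ under (Bern). Subtract the known terms from $y_t$ and divide by $\tau$. What remains is $\tilde y=ah+z$, where $a\sim\mathcal N(0,2\rho)$ and $h$ is an independent vector with $\|h\|\le1$. By (7), or by independence, the event $j\in S$ still has probability $\theta$. On this event $h=d$ and $x_j=\tau a$.

Let $f_h$ be the density of $\mathcal N(0,I+2\rho hh^T)$, and let $f=\mathrm E_hf_h$. Note that $f\ge\phi/2$. Writing $\partial_d=d^T\nabla$, Gaussian integration by parts gives

$$\mathrm E[x_j/\tau\mid\tilde y]=-2\theta\rho\,\frac{\partial_df_d}f,\qquad \mathrm E[d^Tz\mid\tilde y]=-\frac{\partial_df}f.$$

Since $v_j/\tau^2=2\theta\rho$, the second moment to be bounded is at most

$$C\theta^2\rho^2\int\frac{(\partial_d(f_d-f))^2}{\phi}\le C\theta^2\rho^2\sup_{\|h\|\le1}\int\frac{(\partial_d(f_h-\phi))^2}{\phi}.$$

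For $h\neq0$, put $u=h^T\tilde y/\|h\|$ and $\rho'=2\rho\|h\|^2$. Then $f_h/\phi=(1+\rho')^{-1/2}\exp\big(\rho'u^2/(2+2\rho')\big)$. Both $|f_h/\phi-1|$ and $\|\nabla(f_h/\phi)\|$ are at most $\rho(1+u^2)e^{u^2/16}$. Consequently

$$|\partial_d(f_h-\phi)|\le\rho\,(1+|d^T\tilde y|)(1+u^2)e^{u^2/16}\phi.$$

By Cauchy–Schwarz, the last integral is at most $C\rho^2$. ∎

### C. Analysis of Algorithm 1

In this subsection $\theta\le1/3$ and $\Gamma\le c_0$, with $c_0$ small. For $t\ge0$ define

$$F_t=\varsigma\Big(\bar\rho\,\frac{1+\rho t}{1+\rho}\,T-\bar\ell\Big),\qquad \gamma_t=\mathrm EF_t,\qquad \beta_t=\|F_t\|_{L^2},$$

$$A(t)=\gamma_t-\gamma_0,\qquad \bar A(t)=A(t)/A(1),\qquad B(t)=\|F_t-\gamma_0\|_{L^2}.$$

Then $g(u)=u(\psi(u)-\gamma_0)$. For $U\sim\mathcal N(0,1+\rho t)$,

$$\mathrm E[Ug(U)]=(1+\rho t)A(t),\qquad \mathrm Eg(U)^2=(1+\rho t)B(t)^2.\tag{10}$$

In particular $\alpha=\theta\rho A(1)$.

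Lemma A.2 proves the following estimates. Here $K=C\Lambda^2$, $b\in\{0,1\}$ and $|t-b|\le\xi$.

$$\alpha\ge c\kappa q,\qquad 0\le\bar A'(t)\le Ke^{K(t-1)_+},\tag{11}$$

$$B(b)\le C\kappa\beta_b,\qquad |B(t)-B(b)|\le\kappa K\xi e^{K\xi}\beta_b,\qquad \mathrm E[T(F_t-\gamma_0)^2]\le C\Lambda e^{2K\xi}\beta_b^2,\tag{12}$$

$$\kappa^2\big(\beta_0^2+\theta(1+\rho)\beta_1^2\big)\le Cq,\qquad \kappa\rho\,(\beta_0^2+\theta\beta_1^2)\le C\Lambda q.\tag{13}$$

For $W\in\mathcal W$, put $D=D(W)$, $Q=D^TD_0$ and $\nu=\mu+2r$. Then $\|D\|\le2L$ and $\|Q\|\le2L^2$. Every row and column of $Q$ has norm at most $2L$. Also $Q_{jj}=(1-\|w_j\|^2)^{1/2}$, and $|Q_{kj}|\le\nu$ for $k\ne j$.

Let $b_k=\mathbf 1\{k\in S\}$ and

$$t_j=\sum_kb_kQ_{kj}^2,\qquad \zeta_j=\sum_{k\ne j}b_kQ_{kj}^2.$$

Thus $t_j\le b_j+\zeta_j$ and $|t_j-b_j|\le r^2+\zeta_j$. For every set $\mathcal A$ of at most three indices,

$$\mathrm E\Big[e^{4K\zeta_j}\prod_{k\in\mathcal A}b_k\Big]\le\theta^{|\mathcal A|}\exp(12K\nu^2+32K\theta L^2)\le C\theta^{|\mathcal A|}.\tag{14}$$

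Under (Bern) this follows from independence and $4K\nu^2\le1$. It transfers to (Unif), because the integrand is a multilinear polynomial in the $b_k$ with nonnegative coefficients, and a product of $i$ distinct $b_k$ has mean at most $\theta^i$.

**Lemma IV.7.** *The map $R(W)=\Phi(W)/\alpha-W$ is $C\Gamma$-Lipschitz on $\mathcal W$ in the Frobenius norm.*

*Proof.* Given $S$, the vector $y$ is Gaussian with covariance $I+\rho\sum_kb_kd_kd_k^T$. Regressing $y$ on $u_j^Ty$ and using (10), we find that the $j$th column of $\Phi/\alpha$ is

$$P_j\sum_kd_kQ_{kj}\eta_{kj},\qquad \eta_{kj}=\mathrm E[\bar A(t_j)\mid k\in S].$$

Hence $R=W\Delta+\mathcal P(DM)$. Here $\mathcal P$ applies $P_j$ to column $j$, $\Delta=\mathrm{diag}(Q_{jj}\eta_{jj}-1)$, and $M$ has zero diagonal and off-diagonal entries $Q_{kj}\eta_{kj}$.

*Size of $\Delta$ and $M$.* Since $\bar A(0)=0$ and $\bar A(1)=1$, (11) and (14) give

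$$|\eta_{jj}-1|\le CK(r^2+\theta L^2),\qquad 0\le\eta_{kj}\le CK(Q_{kj}^2+\theta L^2)\quad(k\ne j).\tag{15}$$

So $\|\Delta\|\le C\Gamma$. For each $j$, choose $k'\ne j$ minimizing $Q_{k'j}^2$. Then $Q_{k'j}^2\le4L^2/(p-1)\le8\theta L^2$, so $\eta_{k'j}\le CK\theta L^2$. For $k\ne j$, exchangeability of the $b_k$ gives

$$\theta(\eta_{kj}-\eta_{k'j})=\mathrm E\Big[b_k(1-b_{k'})\big(\bar A(t_j)-\bar A(t_j-Q_{kj}^2+Q_{k'j}^2)\big)\Big].$$

By (11) and (14), $|\eta_{kj}-\eta_{k'j}|\le CKQ_{kj}^2$.

Thus $M$ is the off-diagonal part of $Q$ times a diagonal matrix of norm at most $CK\theta L^2$, plus a remainder. The remainder has zero diagonal and entries bounded by $CK|Q_{kj}|^3$. Its absolute row and column sums are at most $CK\nu L^2$, and so is its spectral norm. Therefore $\|M\|\le CK(\theta L^4+\nu L^2)\le C\Gamma$.

*Derivatives.* Let a dot denote the derivative in a direction $\dot W$, and let $Q_j$ be the $j$th column of $Q$. Then $\|\dot D\|_F\le2\|\dot W\|_F$ and $\|\dot Q\|_F\le2L\|\dot W\|_F$. For all $k$ and $j$, (11) and (14) give

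$$|\dot\eta_{kj}|=\Big|2\sum_lQ_{lj}\dot Q_{lj}\,\mathrm E[b_l\bar A'(t_j)\mid k\in S]\Big|\le CK\big(|Q_{kj}\dot Q_{kj}|+\theta L\|\dot Q_j\|\big).$$

Together with (15), this yields $\|\dot\Delta\|_F\le CK\|\dot Q\|_F$ and $\|\dot M\|_F\le CK(\nu^2+\theta L^2)\|\dot Q\|_F$. Hence

$$\|\dot R\|_F\le(\|\Delta\|+2\|M\|)\|\dot W\|_F+r\|\dot\Delta\|_F+2L\|\dot M\|_F\le C\Gamma\|\dot W\|_F.$$

Since $\mathcal W$ is convex, the lemma follows. ∎

**Lemma IV.8.** *Let $G^2=\mathrm Eg(x_1+Z)^2$. Then $G^2\le Cq$, and under any $D(W)$ with $W\in\mathcal W$,*

$$\mathrm E\|g(u_j^Ty)P_jy\|^2\le(m-1)\big(G^2+C(\Gamma+\mathrm{SNR})q\big).$$

*Proof.* Write $U=u_j^Ty$, drop the index $j$ from $b_j,t_j,\zeta_j$, and put $\xi=r^2+\zeta$. Since $P_jn$ is centered and independent of $(x,U)$, the left side equals

$$(m-1)\,\mathrm Eg(U)^2+\mathrm E\big[g(U)^2\|P_jDx\|^2\big].$$

We bound expectations over $S$ by expanding $\zeta$, $\zeta^2$ and $|S|$ in the $b_k$, using $\beta_b^2\le\beta_0^2+b\beta_1^2$, and applying (14).

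*The noise term.* By (10), (12) and (13), $G^2=\mathrm E[(1+\rho b)B(b)^2]\le Cq$. Minkowski's inequality and (12)–(14) give

$$\big\|\sqrt{1+\rho b}\,B(t)\big\|_{L^2}\le G+CK(r^2+\nu^2+\theta L^2)\sqrt q\le G+C\Gamma\sqrt q.$$

Also $B(t)\le C\kappa e^{2K\xi}\beta_b$ by (12), so

$$\rho\,\mathrm E[\zeta B(t)^2]\le C\theta L^2\kappa^2\rho\,(\beta_0^2+\theta\beta_1^2)\le C\Gamma q.$$

As $t\le b+\zeta$, (10) now gives $\mathrm Eg(U)^2\le G^2+C\Gamma q$.

*The signal term.* Given $S$, the vector $P_jDx$ equals $hU/(1+\rho t)$ plus a centered Gaussian vector that is independent of $U$ and has second moment at most $\rho|S|$. Here

$$h=\rho P_j\sum_kb_kQ_{kj}d_k,\qquad \|h\|^2\le C\rho^2(r^2+L^2\zeta).$$

The signal term is therefore at most

$$\rho\,\mathrm E\big[|S|(1+\rho t)B(t)^2\big]+2\,\mathrm E\big[\|h\|^2\,T(F_t-\gamma_0)^2\big],$$

with $T$ independent of $S$. For the first summand, use $1+\rho t\le1+\rho b+\rho\zeta$ and the bound on $B(t)$ as above. By (14), the extra factor $|S|$ costs at most $C(2+s)$, so this summand is at most $C\rho sq$. By (12)–(14) and $\rho^2=\kappa\rho(1+\rho)$, the second summand is at most

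$$C\Lambda\rho^2(r^2+\theta L^4)(\beta_0^2+\theta\beta_1^2)\le C\Gamma(1+\rho)q.$$

Since $\rho\le\rho s\le2(m-1)\,\mathrm{SNR}$, the lemma follows. ∎

### D. Proofs of the theorems

*Proof of Theorem III.1.* Put $n^\perp=(I-d_jd_j^T)n$. Observing $(y,x_{-j})$ is equivalent to observing $(x_j+d_j^Tn,\ x_{-j},\ n^\perp)$, and $n^\perp$ is independent of $(x,d_j^Tn)$. Hence

$$\mathcal I_j(D)\le\mathrm E\big\|n^\perp\,\mathrm E[x_j\mid x_j+d_j^Tn,\ x_{-j}]\big\|^2=(m-1)q_j.$$

Apply Lemma IV.1. ∎

*Proof of Theorem III.2.* Combine Lemmas IV.5 and IV.6(a). ∎

*Proof of Theorem III.3.* The bound $\Psi(\sqrt e\,q)$ follows from Theorem III.1 under (Bern), and from Lemmas IV.1 and IV.2 under (Unif). It implies (5) for $\rho>1/16$, because then $q\le17^2J$.

For $\rho\le1/16$, (8) gives $J\ge\theta\rho\kappa^3\varsigma(-\ell)\ge c\theta^2\rho^4$. So (5) follows from Lemmas IV.5 and IV.6(b). ∎

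*Proof of Theorem III.4.* Since $r<1$, every $D\in\mathcal X$ equals $D(W)$ for some $W\in\mathcal W$. The iteration map of Algorithm 1 is $W'\mapsto\Pi(\widehat\Phi/\alpha-R(W'))$. It is a contraction by Lemma IV.7, so $\widehat W$ exists. Since $W=\Pi(\Phi(W)/\alpha-R(W))$,

$$\|\widehat W-W\|_F\le\|\widehat\Phi-\Phi(W)\|_F/\alpha+C\Gamma\|\widehat W-W\|_F.$$

The map (2) is $(1-r^2)^{-1/2}$-Lipschitz on $\mathcal W$. The matrix $\widehat\Phi$ is an average of $N$ i.i.d. terms, so Lemma IV.8 gives

$$\mathrm E\|\widehat D-D\|_F^2\le(1+C\Gamma)\,\frac{p(m-1)}N\cdot\frac{G^2+C(\Gamma+\mathrm{SNR})q}{\alpha^2}.\tag{16}$$

The first claim follows from $G^2\le Cq$ and $\alpha\ge c\kappa q$. The second follows from (5), since the constant estimator $D_0$ has risk at most $r^2$. ∎

*Proof of Corollary III.5.* The assumption on $N$ gives $\Psi((1+o(1))q)\sim p(m-1)/(Nq)$. The lower bound therefore follows from Theorem III.1 under (Bern), and from Lemmas IV.1 and IV.2 under (Unif).

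For the upper bound, note that $\theta\le\Gamma\to0$. Also $\mathrm{SNR}\le\rho\theta L^2\to0$, because $L^2\ge p/m$. Eventually $\rho\le\Lambda$, and then $\kappa g(u)$ is the posterior mean of $x_1$ minus $\kappa\gamma_0u$. Moreover $\gamma_0\le e^{-\ell}\,\mathrm Ee^{\kappa T}=O(\theta)$. Hence

$$\kappa G\le\sqrt q+O(\theta),\qquad \kappa\alpha=q-O(\theta^2).$$

Lemma A.1 proves (6), which implies $q/\theta^2\to\infty$. So the right side of (16) is at most $(1+o(1))p(m-1)/(Nq)$. ∎

## V. Conclusion

The covariance bound of [1] can be strengthened, for every coefficient distribution, by counting only the coefficient energy that is recoverable in noise. For sparse Gaussian coefficients this changes the order of the risk whenever $\rho=o(\log(p/s))$, and it gives the exact constant for fixed $\rho\ge1$.

The lower bounds hold for every reference dictionary and every radius. The converse is local, requires incoherence, and matches them only for bounded SNR. We have not determined the exact constant for $\rho<1$.

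## Appendix A. Technicalities

**Lemma A.1.** *As $\theta\to0$, formula (6) and the table in Section III-B hold, and $J=o(\theta\rho)$ if $\rho=o(\Lambda)$.*

*Proof.* By (8) it suffices to evaluate $E_*=\mathrm E\varsigma(\rho T-\ell)$. For $\rho<1$ we have $\varsigma(-\ell)\le E_*\le e^{-\ell}(1-\rho)^{-3/2}$. For $\rho=1$,

$$E_*=\frac{2e^{-\ell}}{\sqrt\pi}\int_0^\infty\sqrt t\,\varsigma(\ell-t)\,dt\sim\frac{4}{3\sqrt\pi}\,\ell^{3/2}e^{-\ell}.$$

For fixed $\rho>1$, substitute $t=\ell/\rho+u$. Dominated convergence gives

$$E_*\sim2\sqrt{\frac\ell{\pi\rho}}\,e^{-\ell/\rho}\int_{\mathbb R}e^{-u}\varsigma(\rho u)\,du=2\sqrt{\frac\ell{\pi\rho}}\,e^{-\ell/\rho}\,\frac{\pi/\rho}{\sin(\pi/\rho)}.$$

Inserting $e^{-\ell}\sim\theta/\sqrt{1+\rho}$ proves (6).

Next, $\ell\le\Lambda+\rho/2$, so for all $\theta$ and $\rho$,

$$E_*\ge\tfrac12\,\mathrm P\big(T>\tfrac12+\Lambda/\rho\big).\tag{17}$$

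This gives the last row of the table. If $\rho=o(\Lambda)$, then $\rho T-\ell\to-\infty$, so $E_*\to0$. ∎

**Lemma A.2.** *The estimates (11)–(13) hold for all $\rho>0$ and $\theta\le1/3$.*

*Proof.* *Step 1: $A(1)\ge c\kappa^2\gamma_1$.* Let $Y$ be independent of $T$, with $\mathrm P(Y<u)=\varsigma(u-\bar\ell)$. Then

$$\gamma_1=\mathrm P(Y<\bar\rho T),\qquad A(1)=\mathrm P\big(\bar\rho T/(1+\rho)\le Y<\bar\rho T\big).$$

Put $\mathcal E=\{\bar\rho\le Y<\bar\rho T\}$. Since $(\log f_T)'\le-1/2$ on $[1,\infty)$, we have $\mathrm P(T>u+\rho)\le e^{-\rho/2}\,\mathrm P(T>u)$ for $u\ge1$. Condition on $Y\ge\bar\rho$ and take $u=Y/\bar\rho$. As $(1+\rho)u\ge u+\rho$, we get

$$A(1)\ge(1-e^{-\rho/2})\,\mathrm P(\mathcal E)\ge c\kappa\,\mathrm P(\mathcal E).$$

Furthermore $\bar\rho-\bar\ell\le1$, $\min\{\bar\rho,1\}\ge\kappa$, and $(\log\varsigma)'\ge1/9$ on $(-\infty,2]$. So

$$\mathrm P(\mathcal E)\ge\mathrm P(T>2)\big(\varsigma(2\bar\rho-\bar\ell)-\varsigma(\bar\rho-\bar\ell)\big)\ge c\kappa\,\mathrm P(Y<\bar\rho).$$

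The claim follows from $\gamma_1\le\mathrm P(Y<\bar\rho)+\mathrm P(\mathcal E)$.

*Step 2: comparison with $q$.* If $\rho\le\Lambda$, the posterior mean of $x_1$ is $\kappa u\psi(u)$. Together with (8), this gives

$$q=\theta\rho\kappa\gamma_1=\kappa^2\big((1-\theta)\beta_0^2+\theta(1+\rho)\beta_1^2\big).\tag{18}$$

Since $\kappa\rho=\kappa^2(1+\rho)\le2\Lambda\kappa^2$, we obtain (13).

If $\rho>\Lambda$, then (17), applied at $\rho$ and at $\bar\rho$, gives $c\theta\rho\le q\le\theta\rho$ and $\gamma_1\ge c$. The quantity $\beta_0^2$ is at most its value at $\rho=\Lambda$, which is at most $C\theta\Lambda$ by (18). With $\beta_1\le1$ this again gives (13).

In both cases, Step 1 yields $\alpha\ge c\theta\rho\kappa^2\gamma_1\ge c\kappa q$.

*Step 3: dependence on $t$.* We have $F_t\ge\varsigma(-\bar\ell)\ge\theta/\sqrt{1+\Lambda}\ge\theta^2$. For any random variable $F\in[\theta^4,1]$ and $i\in\{1,2\}$, splitting at $T=8\Lambda$ gives

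$$\mathrm E[T^iF]\le(8\Lambda)^i\,\mathrm EF+\theta^4\,\mathrm E[T^ie^{T/2}]\le C\Lambda^i\,\mathrm EF.\tag{19}$$

Since $0\le\partial_tF_t\le\bar\rho\kappa TF_t$, it follows that

$$0\le\gamma_t'\le C\Lambda\bar\rho\kappa\,\gamma_t,\qquad \|\partial_tF_t\|_{L^2}\le C\Lambda\bar\rho\kappa\,\beta_t\le\kappa K\beta_t.$$

Integrating gives

$$\gamma_t\le e^{K(t-1)_+}\gamma_1,\qquad \beta_t\le e^{K\xi}\beta_b,\qquad \|F_t-F_b\|_{L^2}\le\kappa K\xi e^{K\xi}\beta_b.$$

The bound on $\bar A'$ now follows from Step 1 and $\bar\rho/\kappa\le2\Lambda$. The second bound in (12) follows from the triangle inequality. The third follows from (19) and $\gamma_0\le\beta_t$.

*Step 4: the bound on $B(b)$.* We always have $B(b)\le2\beta_b$, which suffices for $\rho\ge1/8$. For $\rho<1/8$, put $F_*=\varsigma(-\bar\ell)$. Then $F_*\le F_0\le F_1\le F_*e^{\rho T}$, so

$$B(b)\le2F_*\|e^{\rho T}-1\|_{L^2}\le C\kappa\beta_b.\qquad∎$$

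## References

[1] A. Jung, Y. C. Eldar and N. Görtz, "On the minimax risk of dictionary learning," *IEEE Trans. Inf. Theory*, vol. 62, pp. 1501–1515, 2016. Theorem numbers refer to arXiv:1507.05498.

[2] Z. Shakeri, W. U. Bajwa and A. D. Sarwate, "Minimax lower bounds on dictionary learning for tensor data," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[3] R. Gribonval, R. Jenatton and F. Bach, "Sparse and spurious: dictionary learning with noise and outliers," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] K. Schnass, "Local identification of overcomplete dictionaries," *J. Mach. Learn. Res.*, vol. 16, 2015.

[5] S. Arora, R. Ge, T. Ma and A. Moitra, "Simple, efficient, and neural algorithms for sparse coding," *Proc. COLT*, 2015.

[6] G.-J. Peng, "Separation-dependent inverse stability and minimax calibration of Bernoulli–Gaussian dictionaries," arXiv:2612.26997, 2026.

[7] A. Auddy and M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability," arXiv:2303.18156, 2023.

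[8] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer, "The sample complexity of multi-reference alignment," arXiv:1707.00943, 2017.

[9] Y. Aizenbud, B. Landa and Y. Shkolnisky, "Rank-one multi-reference factor analysis," arXiv:1905.12442, 2019.

[10] A. Balanov, T. Bendory and D. Edidin, "Sample complexity of weak-signal latent-variable models," arXiv:2610.24770, 2026.

[11] J.-F. Cardoso, "Blind signal separation: statistical principles," *Proc. IEEE*, vol. 86, 1998.

[12] A. Hyvärinen, "Fast and robust fixed-point algorithms for independent component analysis," *IEEE Trans. Neural Netw.*, vol. 10, 1999.

[13] T. T. Cai, X. J. Jeng and J. Jin, "Optimal detection of heterogeneous and heteroscedastic mixtures," *J. R. Stat. Soc. B*, vol. 73, 2011.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

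[15] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

[16] B. Klartag, "Convex geometry and waist inequalities," *Geom. Funct. Anal.*, vol. 27, 2017; arXiv:1608.04121.

[17] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
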